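# Schauder bases formed by Gaussian units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dictionaries of Gaussian units are linearly independent and have dense spans. It is investigated whether they contain Schauder bases, that is, whether one infinite hidden layer can represent every function by a unique convergent series. It is proven that $\mathcal L^2(\mathbb R^d)$ has a basis consisting of Gaussians if and only if $d\ge2$. The construction uses elongated Gaussians placed along Kakeya-type families of lines. In the plane, elongation is shown to be necessary: no basis has bounded eccentricities. In spaces of continuous functions on compact sets with nonempty interior, spherical Gaussians with varying widths contain a basis, while Gaussians with a fixed width do not.

*Keywords:* Gaussian radial and kernel networks; Anisotropic Gaussians; Incremental networks; Schauder bases; Kakeya sets

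## 1. Introduction

Networks with Gaussian units are often built incrementally, by adding units until the error is acceptable (Platt, 1991). Ideally, one sequence of units would serve all target functions, output weights would never need revision, and each function would determine its weights uniquely. Such a sequence is a Schauder basis.

Gaussians satisfy the two obvious necessary conditions. Their spans are dense, both for varying widths (Park & Sandberg, 1991) and for a fixed width (Mhaskar, 1995). In their comparison of these two models, Kůrková and Kainen (2014) proved that Gaussians with distinct centers or widths are linearly independent, and that each fixed width gives density in $\mathcal L^2(\mathbb R^d)$. So finite networks determine their weights and approximate every function. It is natural to ask whether an infinite network can have both uniqueness and universality.

The closest earlier results relax one of the requirements. Filippov and Oswald (1995) represented functions by series of translates and dilates of one function, without uniqueness. Petrushev (2000) and Kyriazis and Petrushev (2002) built bases whose elements are linear combinations of several such units. With single units, positivity is already an obstacle: $\mathcal L^2$ has no unconditional basis of nonnegative functions (Powell & Spaeth, 2016). Conditional nonnegative bases were found for $\mathcal L^1$ by Johnson and Schechtman (2015) and for $\mathcal L^2$ by Freeman, Powell, and Taylor (2021). Recently, Freeman, Liehr, and Taylor (2026) treated other exponents and constructed bases of translates of a single function. In these constructions, the shapes of the functions are designed for the purpose. For Gaussian units, only centers and covariance matrices can be chosen.

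In this paper, we prove that $\mathcal L^2(\mathbb R^d)$ has a basis of Gaussians exactly when $d\ge2$. The obstruction on the line is Lebesgue's differentiation theorem: a coefficient functional cannot be orthogonal to a narrow Gaussian placed at a typical point of its support. In the plane, averages over thin ellipses with arbitrary directions do not obey this theorem, and our construction exploits that failure. For continuous functions, we show that the existence of a basis separates variable-width from fixed-width networks.

Section 2 introduces notation and tools. Section 3 treats continuous functions. Section 4 excludes bases with bounded eccentricities for $d\le2$. Sections 5 and 6 construct bases of $\mathcal L^2(\mathbb R^d)$ for $d\ge2$. Section 7 is a conclusion.

## 2. Dictionaries and bases

A *Gaussian* on $\mathbb R^d$ is a positive multiple of $e^{-(x-c)\cdot A(x-c)}$, where $A$ is symmetric positive definite. Its *center* is $c$, its *widths* are the eigenvalues of $A^{-1/2}$, and its *eccentricity* is the ratio of the largest width to the smallest. It is *spherical* if all its widths are equal. Invertible affine changes of variables and tensor products take Gaussians to Gaussians. All spaces are real, and $|\cdot|$ denotes the Euclidean norm.

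A sequence $(g_j)$ in a Banach space is a (Schauder) *basis* if every element has a unique expansion $\sum_ja_jg_j$. A sequence of nonzero vectors is *$C$-basic*, where $C\geq1$, if
$$\Big\|\sum_{j\le k}a_jg_j\Big\|\le C\Big\|\sum_{j\le n}a_jg_j\Big\|$$
for all $k\le n$ and all scalars. We use the following standard facts (Albiac & Kalton, 2016, Chapter 1).

- A sequence is a basis if and only if it has dense span and is $C$-basic for some $C$.
- A normalized basis has uniformly bounded coefficient functionals, so its elements are uniformly separated.
- If $(b_j)$ is a $C$-basic basis and $2C\sum_j\|g_j-b_j\|/\|b_j\|<1$, then $(g_j)$ is a basis.

In $\mathcal L^2$, we write $P_V$ for the orthogonal projection onto $V$, and $\cos(V,W)$ for the supremum of $|\langle v,w\rangle|$ over the unit balls of $V$ and $W$. A *$C$-block* is a finite $C$-basic sequence of Gaussians; we use the same letter for a block and its span.

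Let $V_1,\dots,V_K$ be $C$-blocks. If $\|v_1+\dots+v_k\|\le C'\|v_1+\dots+v_K\|$ for all $k$ and all $v_l\in V_l$, their concatenation is a $3CC'$-block. If $\cos(V_k,V_l)\le1/(2K)$ for $k\ne l$, then $\|\sum v_k\|^2$ and $\sum\|v_k\|^2$ agree within a factor of 2, and the concatenation is a $2C$-block.

On the line, put
$$\gamma_w(y):=(\pi w^2)^{-1/4}e^{-y^2/(2w^2)},\qquad \varphi_w:=\gamma_w/\|\gamma_w\|_1 .$$
Then $\|\gamma_w\|_1^2=2\sqrt\pi\,w$ and $\langle\gamma_w,\gamma_w(\cdot-a)\rangle=e^{-a^2/(4w^2)}$. For $4w$-separated points $y_k$, diagonal dominance of the Gram matrix gives
$$\tfrac12|c|^2\le\Big\|\sum_kc_k\gamma_w(\cdot-y_k)\Big\|^2\le2|c|^2. \tag{1}$$
For $p\in\mathcal C_c(\mathbb R)$, let $p_w:=\sum_{k\in\mathbb Z}4w\,p(4wk)\varphi_w(\cdot-4wk)$. By (1) and convergence of Riemann sums,
$$\limsup_{w\to0}\|p_w\|\le2\|p\|,\qquad p_w\to p\ \text{ weakly in }\mathcal L^2(\mathbb R). \tag{2}$$
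We also use Hilbert's inequality (Hardy, Littlewood, & Pólya, 1952, Chapter IX):
$$\sum_{i,j\ge1}\frac{|a_ib_j|}{i+j-1}\le\pi|a||b|. \tag{3}$$

## 3. Gaussian bases in spaces of continuous functions

In this section, we show that varying widths allow a basis for the supremum norm, while a fixed width does not. The construction is modeled on the Faber–Schauder system and on multilevel interpolation (Floater & Iske, 1996). The negative part is a standard argument for translates (cf. Odell, Sari, Schlumprecht, & Zheng, 2011), included for comparison.

**Theorem 3.1.** *Let $X\subset\mathbb R^d$ be an infinite compact set.*

(i) *$\mathcal C(X)$ has a basis of spherical Gaussians with centers in $X$.*

(ii) *If $X$ has nonempty interior, then $\mathcal C(X)$ has no basis of spherical Gaussians with one fixed width. Neither has $\mathcal L^2(\mathbb R^d)$.*

**Proof.** (i) Fix $L$ so large that for every $\sigma$-separated set $Y$ and every $x$,
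$$\sum_{y\in Y,\ |x-y|\ge\sigma/2}e^{-L^2|x-y|^2/\sigma^2}\le\tfrac1{10}.$$
Let $\kappa:=e^{-L^2}/2$, and let $(f_i)$ be dense in $\mathcal C(X)$.

We choose small numbers $\sigma_k$ and finite sets $Y_k$ of nodes inductively. Let $X_k$ consist of the points of $X$ at distance at least $\sqrt{\sigma_k}$ from all earlier nodes, and let $Y_k$ be a maximal $\sigma_k$-separated subset of $X_k$. For $y\in Y_k$, put
$$g_y(x):=e^{-L^2|x-y|^2/\sigma_k^2},\qquad b_y:=\max\{g_y-e^{-L^2/\sigma_k},0\}.$$
Then $b_y$ vanishes at all earlier nodes, and $\sum_{y\in Y_k}b_y\le11/10$.

For small $\sigma_k$, the matrix $(b_y(y'))_{y,y'\in Y_k}$ is within $1/9$ of the identity in the $\ell^\infty$ operator norm. So interpolation on $Y_k$ by these functions defines an operator $I_k$ with $\|I_k\|\le3/2$. The coefficients $\alpha_y$ of $u_k:=I_k1$ lie in $[7/8,9/8]$. Hence $|1-u_k|\le1$ on $X$ and, by maximality of $Y_k$, $|1-u_k|\le1-\kappa$ on $X_k$.

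Let $f$ have modulus of continuity $\omega_f$. The function $u_kf$ agrees with $f$ on $Y_k$ and is within $\frac32\omega_f(\sqrt{\sigma_k})$ of $\sum_y\alpha_yf(y)b_y$. Therefore
$$\|I_kf-u_kf\|\le4\omega_f(\sqrt{\sigma_k}). \tag{4}$$

Put $P_0:=0$ and $P_kf:=P_{k-1}f+I_k(f-P_{k-1}f)$. The operator $P_{k-1}$ has finite rank and interpolates at all earlier nodes, and each point of $X\setminus X_k$ is within $\sqrt{\sigma_k}$ of such a node. Thus (4) allows us to choose $\sigma_k$ so that
$$\|P_k\|\le2+\max\{2,(1-\kappa)\|P_{k-1}\|\},$$
$$\|f_i-P_kf_i\|\le(1-\kappa)\|f_i-P_{k-1}f_i\|+1/k\qquad(i\le k).$$
So $\|P_k\|\le2/\kappa$, and the $b_y$ have dense span.

The operator $P_k$ fixes the functions of the first $k$ levels and annihilates the later ones. Within one level, a subsum has norm at most $3/2$ times that of the whole sum. Hence $(b_y)$, ordered by levels, is a basis with a constant depending only on $d$. Finally, $\sum_y\|g_y-b_y\|\le C_X\sum_k\sigma_k^{-d}e^{-L^2/\sigma_k}$ can be made arbitrarily small, so $(g_y)$ is a basis too.

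(ii) Rescale so that the width is 1, and suppose that $(g_j)$ is a normalized basis. In either space, a normalized Gaussian depends uniformly continuously on its center. Indeed, on $X$ the ratio of two of them lies between the numbers $e^{\pm2|c-c'|\operatorname{diam}X}$. So the centers $c_j$ are uniformly separated.

Take a closed ball $B$ of radius $\rho$ whose double lies in $X$. Moving a point $x\in B$ by $\rho$ towards $c_j$ shows that $g_j(x)\le Ce^{-2\rho|c_j|}$. This bound is immediate in the case of $\mathcal L^2$. Thus restriction to $B$ is an absolutely convergent sum of rank-one operators. But this restriction is not a compact operator. □

## 4. Gaussians with bounded eccentricities

In this section, we show that Theorem 3.1(i) has no analogue in $\mathcal L^2(\mathbb R)$ or $\mathcal L^2(\mathbb R^2)$.

**Theorem 4.1.** *For $d\le2$, the space $\mathcal L^2(\mathbb R^d)$ has no basis of Gaussians with bounded eccentricities. In particular, $\mathcal L^2(\mathbb R)$ has no basis of Gaussians.*

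We use the following result of Gurarii and Gurarii (1971); see also James (1972).

**Theorem 4.2.** *For every normalized basis $(g_j)$ of a Hilbert space, there are $r\in[2,\infty)$ and $C$ such that $(\sum_j|a_j|^r)^{1/r}\le C\|\sum_ja_jg_j\|$ for all convergent expansions.*

**Proof of Theorem 4.1.** Suppose that $(g_j)$ is such a basis, normalized, with centers $c_j$ and largest widths $\sigma_j$. Then
$$g_j(x)\le C\sigma_j^{-d/2}e^{-|x-c_j|^2/\sigma_j^2}.$$
The $g_j$ are uniformly separated in norm. By scaling and compactness, a cube of side $\sigma$ therefore contains $c_j$ for at most $C$ indices with $\sigma\le\sigma_j<2\sigma$.

Let $\Phi\in\mathcal L^2$ represent the first coefficient functional. Choose a point where $\Phi\neq0$ and the $\mathcal L^2$ form of Lebesgue's differentiation theorem holds. After a translation and multiplication of $\Phi$ by a scalar, the functions $\Phi_\delta(x):=\Phi(\delta x)$ satisfy
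$$\Phi_\delta\to1\text{ in }\mathcal L^2_{\rm loc}\text{ as }\delta\to0,\qquad\int_{|x|<R}\Phi_\delta^2\le CR^d\quad\text{for all }R,\delta>0. \tag{5}$$
Dilate the basis accordingly: $g_j^\delta(x):=\delta^{d/2}g_j(\delta x)$. Then $\langle\Phi_\delta,g_j^\delta\rangle=0$ for $j\ne1$.

Put $\chi(x):=\max\{1-|x|,0\}$ and $f_\delta:=\chi\Phi_\delta$. Let $s$ be the exponent conjugate to the $r$ of Theorem 4.2. We claim that
$$\sum_j|\langle f_\delta,g_j^\delta\rangle|^s\to0. \tag{6}$$
Expanding $f_\delta$ in the dilated basis and using Hölder's inequality then gives $\|f_\delta\|\to0$, which contradicts $\|f_\delta\|\to\|\chi\|$.

For $m\in\mathbb Z$ and $k\in\mathbb Z^d$, consider the class of those $g_j^\delta$ whose largest width is in $[2^{-m},2^{1-m})$ and whose center is in the cube $Q:=\max\{1,2^{-m}\}(k+[0,1)^d)$. Each fixed class is empty for small $\delta$. Indeed, by (5), its members would have positive inner products with $\Phi_\delta$, while the width of $g_1^\delta$ tends to infinity. So it suffices to bound the contributions of the classes by a summable family independent of $\delta$.

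For $m\le0$, the class has at most $C$ members, and each inner product is at most $C2^{md/2}e^{-|k|}$ in absolute value.

For $m>0$ and small $\delta$, a member $g$ with center $c$ and largest width $\sigma$ is orthogonal to $\Phi_\delta$. Hence
$$|\langle f_\delta,g\rangle|^2=\Big|\int(\chi-\chi(c))\Phi_\delta g\Big|^2\le C4^{-m}\int\Phi_\delta^2\,e^{-|x-c|^2/\sigma^2}dx.$$
If $Q$ misses the unit ball, the last integral can be restricted to that ball. The exponentials, summed over the class, are at most $Ce^{-\operatorname{dist}(x,Q)^2/2}$. By (5), the inner products therefore have $\ell^2$ norm at most $C2^{-m}e^{-|k|}$. There are at most $C2^{md}$ of them, so their $\ell^s$ norm is at most
$$C\,2^{m(d/2-d/r-1)}e^{-|k|}.$$
Since $d/2-d/r-1<0$, dominated convergence gives (6). □

## 5. Blocks of anisotropic Gaussians

In this section and the next, we prove our main result.

**Theorem 5.1.** *The space $\mathcal L^2(\mathbb R^d)$ has a basis of Gaussians if and only if $d\ge2$.*

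Write points of $\mathbb R^d$ as $(t,y)\in\mathbb R^{d-1}\times\mathbb R$. The proof alternates between two properties.

**Property $S(d)$.** There is $C$ such that for every unit vector $p\in\mathcal L^2(\mathbb R^{d-1})$, finite-dimensional $E\perp p$, bounded interval $I$ of positive length, and $\varepsilon>0$, some $C$-block $V$ on $\mathbb R^d$ satisfies:

- (S1) $\|v1_{\{y\notin I\}}\|\le\varepsilon\|v\|$ for all $v\in V$;
- (S2) $\cos(V,E\otimes1_I)\le\varepsilon$;
- (S3) $\langle v,p\otimes1_I\rangle=|I|^{1/2}$ for some $v\in V$ with $\|v\|\le C$.

**Property $B(d)$.** There is $C$ such that for every unit vector $f\in\mathcal L^2(\mathbb R^d)$, finite-dimensional $E\perp f$, and $\varepsilon>0$, some $C$-block $V$ satisfies $\cos(V,E)\le\varepsilon$ and $\operatorname{dist}(f,V)\le\varepsilon$.

We first prove $S(2)$. In Section 6, we show that $S(d)\Rightarrow B(d)\Rightarrow S(d+1)$ and that $B(d)$ yields a basis.

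The idea for $S(2)$ is to characterize a one-dimensional network by its zeros. This uses the fact that varying widths produce more zeros than a fixed width (cf. Schmitt, 2002). We then place copies of its units along lines which crowd together above each zero. The integral in $y$ of any bounded combination must nearly vanish at these points, and so it is nearly a multiple of the network. The lines are a variant of the Besicovitch construction in Keich (1999), and the overlap estimates follow the idea of Córdoba (1977).

**Theorem 5.2.** *Property $S(2)$ holds.*

**Proof.** By an affine change of $y$, assume $I=[-4,4]$. It suffices to treat small $\varepsilon$ and to obtain errors $C\varepsilon$. Throughout, $C$ denotes absolute constants.

*Step 1: the main units.* By (2), there is a combination $q$ of $n\ge2$ functions $\gamma_\rho(\cdot-a_s)$, with nonzero coefficients and $4\rho$-separated centers, such that
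$$\|q\|\le3,\qquad\langle q,p\rangle\ge3/4,\qquad\|P_Eq\|\le\varepsilon.$$
For a large parameter $T$, apply the unitary map $f(t)\mapsto\sqrt T f(T(t-1))$ to all these objects. Keep the names $p,E,q$, and call the transformed units $g_1,\dots,g_n$. Put $\sigma:=T^{-3}$.

A second large parameter $N$ will be chosen after $T$. Constants $C_0$ may depend on the original $q$ but not on $T$ or $N$; constants $C_T$ may also depend on $T$. A quantity is *negligible* if it is at most $C_0e^{-T^2/C_0}$. This notion is unaffected by factors that are fixed powers of $\sigma$. On $|t-1|\ge1/2$, the functions $g_s$ and their derivatives of any fixed order are negligible, both uniformly and in $\mathcal L^2$.

*Step 2: auxiliary units.* Put $J:=2n-2$ and
$$b_k(u):=e^{1-(u-k)^2/\alpha^2},\qquad k=1,\dots,n-1.$$
For small $\alpha$, the function $1-\sum_kb_k$ has simple zeros $\zeta_k^\pm=k\pm\alpha+o(\alpha)$. At these zeros, $b_k=1+o(\alpha)$ and $b_l=o(\alpha)$ for $l\ne k$.

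Let $F=Q-\sum_k\mu_kb_k$, where $Q$ is a polynomial of degree less than $n$. As $\alpha\to0$,
$$F(\zeta_k^+)\to Q(k)-\mu_k,\qquad\frac{F(\zeta_k^+)-F(\zeta_k^-)}{2\alpha}\to Q'(k).$$
These $J$ limit functionals vanish simultaneously only when $Q$ is constant and all $\mu_k=Q$. They are therefore independent on the $(J+1)$-dimensional space of pairs $(Q,\mu)$. Fix $\alpha\le1/4$ so small that evaluation at the $J$ points $\zeta_k^\pm$ has rank $J$.

Let $g_{n+k}$ be $b_k(\cdot/\sigma)$ normalized in $\mathcal L^2$, so that $g_{n+k}\le C_0\sigma^{-1/2}$. Define
$$U:=\operatorname{span}\{g_1,\dots,g_{2n-1}\},\qquad q^+(t):=q(t)-q(0)\sum_kb_k(t/\sigma).$$
For $s\le n$, up to a constant factor independent of $s$,
$$g_s(\sigma u)=e^{-(T+a_s)^2/(2\rho^2)}\,e^{(2u/T-u^2/T^4)/(2\rho^2)}\,e^{a_su/(\rho^2T^2)}.$$
Taking divided differences of the last factors, we obtain a basis of the span of these $n$ functions which converges locally uniformly to $1,u,\dots,u^{n-1}$ as $T\to\infty$. Also $q(\sigma u)/q(0)\to1$, because the term with the smallest $a_s$ dominates.

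Thus for large $T$, the function $q^+$ has distinct zeros $z_1,\dots,z_J$ such that the $z_j/\sigma$ tend to the points $\zeta_k^\pm$. In particular, $|z_j|\le n\sigma$. Evaluation at these zeros has rank $J$ on $U$, and so
$$\{r\in U: r(z_1)=\dots=r(z_J)=0\}=\mathbb Rq^+. \tag{7}$$
The difference $q^+-q$ and its derivatives of any fixed order are negligible, uniformly and in $\mathcal L^2$.

By (1), we can fix $R\ge n$, independently of $T$, so that the Gram matrix of the auxiliary units on
$$\Omega:=\{t:|t|\le R\sigma,\ |t-z_j|\ge\sigma/R\text{ for all }j\}$$
is at least one third of the identity.

*Step 3: the lines.* Put $\vartheta:=1-1/J$, $\lambda_j:=(\vartheta/N)^j$, and $\delta:=\lambda_J$. For $\nu\in\{0,\dots,N-1\}^J$, define
$$\ell_\nu(t):=\sum_{j=1}^J\nu_j\lambda_j(t-z_j).$$
The number $M:=N^J$ of lines satisfies $1/4\le M\delta\le1$. We have $\sum_{i>j}(N-1)\lambda_i\le\vartheta\lambda_j$ for $j\geq0$, so all slopes lie in $[0,1]$.

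Suppose that $\nu$ and $\nu'$ first differ at position $j$, and let $\Delta:=|\nu_j-\nu_j'|$. For large $T$ and $N\ge J$, the preceding inequality gives:

- (a) the slopes differ by at least $\max\{\lambda_j/J,\delta\}$;
- (b) $|\ell_\nu(t)-\ell_{\nu'}(t)|\ge\delta/4$ for $|t|\ge1/2$;
- (c) $|\ell_\nu(t)-\ell_{\nu'}(t)|\ge\Delta\lambda_j\sigma/(2R)$ for $t\in\Omega$, provided $\Delta\ge4R^2$.

For (b) with $j<J$, the distance is at least $\lambda_j(|t|/J-2n\sigma)$. For (c), it is at least $\lambda_j(\Delta\sigma/R-2R\sigma)$.

Given $\nu,j,\Delta$, there are at most $2\lambda_j/\delta$ such $\nu'$. Consequently, for all $w>0$,
$$\sum_{\nu'\ne\nu}\int_\Omega e^{-(\ell_\nu-\ell_{\nu'})^2/(4w^2)}dt\le C_0\Big(\frac w\delta+\frac{w^2}{\sigma\delta^2}\Big). \tag{8}$$
Indeed, for $\Delta<4R^2$, each integral is at most $2\sqrt\pi\,wJ/\lambda_j$ by (a). For larger $\Delta$, it is at most $C_0w^2/(\sigma\Delta^2\lambda_j^2)$ by (c) and $e^{-u^2}\le u^{-2}$.

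*Step 4: the block.* Let $w_s:=\delta/16$ for $s\le n$ and $w_s:=\sigma^2\delta$ for $s>n$. Let $V$ consist of the Gaussians
$$G_{\nu,s}(t,y):=g_s(t)\gamma_{w_s}(y-\ell_\nu(t)),$$
ordered first by slope and then by $s$. Write $v=\sum c_{\nu,s}G_{\nu,s}=v_1+v_2$ and $c=(c_1,c_2)$, separating main and auxiliary units. Subscripts on norms and inner products will indicate the range of $t$.

For $|t|\ge1/2$, (b) lets us apply (1) in the variable $y$ to each of $v_1,v_2$. Applying (1) in $t$ as well, we obtain
$$|c_1|^2/5\le\|v_1\|^2_{|t|\ge1/2}\le4|c_1|^2,$$
while $\|v_2\|_{|t|\ge1/2}$ is a negligible multiple of $|c_2|$.

On $\Omega$, bound the row sums of the Gram matrices using (8). Pairs of distinct lines contribute at most $C_0\sigma|c_2|^2$ in absolute value to $\|v_2\|_\Omega^2$, so $\|v_2\|_\Omega^2\ge|c_2|^2/4$. The same estimate shows that $\|v_1\|_\Omega$ is a negligible multiple of $|c_1|$. Together, the two regions give
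$$|c|\le C\|v\|. \tag{9}$$

Number the lines by increasing slope. By (a), lines with numbers $i\ne i'$ have slopes differing by at least $\delta|i-i'|$. A change of variables gives, for these lines,
$$0\le\langle G_{\nu,s},G_{\nu',s'}\rangle_{|t|<1/2}\le\frac{\beta_s\beta_{s'}}{|i-i'|},\qquad\beta_s:=\delta^{-1/2}\|\gamma_{w_s}\|_1\sup_{|t|<1/2}g_s(t).$$
Each $\beta_s$ is independent of $N$ and tends to zero as $T\to\infty$.

Cut the sum between two consecutive lines, writing $v=v'+v''$. For large $T$, (3) gives $|\langle v',v''\rangle_{|t|<1/2}|\le|c|^2$. Hence
$$\|v'\|^2\le\|v\|^2+2|c|^2+\|v'\|^2_{|t|\ge1/2}\le C\|v\|^2.$$
Any subsum belonging to a single line has norm at most $C|c|$ by (1). Thus $V$ is a $C$-block.

*Step 5: proof of* (S1) *and* (S2). For $|t|\le2$, all lines satisfy $|\ell_\nu(t)|\le3$. In this range, the part of each $G_{\nu,s}$ with $y\notin I$ is exponentially small in $\delta^{-2}$, and there are at most $2n/\delta$ units. By (b) and (1), $\|v\|_{|t|>2}$ is a negligible multiple of $|c|$. With (9), this proves (S1).

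Let
$$r(t):=\int_{\mathbb R}v(t,y)\,dy,\qquad r_I(t):=\int_Iv(t,y)\,dy.$$
Then $r\in U$. Since $M\|\gamma_{w_s}\|_1^2\le1$, we have $\|r\|\le C\|v\|$ and $\int|v(t,y)|dy\le|c|\sum_sg_s(t)$. The same division into $|t|\le2$ and $|t|>2$ gives $\|r-r_I\|\le\varepsilon\|v\|$.

Fix $j$ and $t$ with $|t-z_j|\le1$. The values $\ell_\nu(t)$ with prescribed $\nu_1,\dots,\nu_{j-1}$ lie in an interval of length $N\lambda_j|t-z_j|+2\lambda_j$. Extend each of these $N^{j-1}$ intervals by $\sqrt N\lambda_j$ on both sides. Their union has measure at most
$$m(t):=|t-z_j|+4N^{-1/2}.$$
Outside this union, the integral of $|v(t,\cdot)|$ is at most $C_Te^{-N}\|v\|$. By the Cauchy–Schwarz inequality,
$$r(t)^2\le2m(t)\|v(t,\cdot)\|^2+C_Te^{-N}\|v\|^2.$$
Since $U$ is finite-dimensional and independent of $N$, also $|r(t)-r(z_j)|\le C_T|t-z_j|\|v\|$. Dividing by $m(t)$ and integrating over $|t-z_j|\le1$, we obtain
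$$r(z_j)^2\log N\le C_T\|v\|^2.$$
By (7), for large $N$ we have $\operatorname{dist}(r,\mathbb Rq^+)\le\varepsilon\|v\|$ for all $v\in V$. As $\|q^+\|\ge1/2$ and $\|P_Eq^+\|\le2\varepsilon$, it follows that $\|P_Er_I\|\le C\varepsilon\|v\|$. This proves (S2).

*Step 6: proof of* (S3). Put $\varphi:=\varphi_{\delta/16}$ and $\tilde\varphi:=\varphi_{\sigma^2\delta}$. The function
$$v:=\frac1M\sum_\nu\big[q(t)\varphi(y-\ell_\nu(t))+(q^+-q)(t)\tilde\varphi(y-\ell_\nu(t))\big]$$
belongs to $V$ and has $r=q^+$. It suffices to show that $\|v\|\le C$, for then $\langle r_I,p\rangle\ge1/2$, and a multiple of $v$ satisfies (S3). Write $v=v_a+v_b$, where
$$v_a:=\frac{q^+(t)}M\sum_\nu\varphi(y-\ell_\nu(t)),\qquad v_b:=\frac{(q^+-q)(t)}M\sum_\nu(\tilde\varphi-\varphi)(y-\ell_\nu(t)).$$

Let $H(t)$ be the largest number of indices $\nu$ for which $\ell_\nu(t)$ lies in one interval of length $\delta$. The average in $v_a$ is a probability density in $y$ bounded by $CH(t)$, so
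$$\|v_a\|^2\le C\int q^+(t)^2H(t)\,dt.$$
For $|t|\ge1/2$, (b) gives $H(t)\le5$. For $|t|<1/2$, once $\nu_1,\dots,\nu_{j-1}$ are known, $\nu_j\lambda_j(t-z_j)$ is confined to an interval of length $2\lambda_j$. Hence $H(t)\le\prod_j(3/|t-z_j|)$. In this range, the interpolation remainder formula gives
$$|q^+(t)|\le\sup_{|u|\le1/2}|(q^+)^{(J)}(u)|\prod_j|t-z_j|.$$
So the integral over $|t|<1/2$ is negligible, and $\|v_a\|\le C$.

For $v_b$, put $A:=(q^+-q)^2$ and $K:=(\tilde\varphi-\varphi)*(\tilde\varphi-\varphi)$. Then
$$\|v_b\|^2=M^{-2}\sum_{\nu,\nu'}\int A(t)K(\ell_\nu(t)-\ell_{\nu'}(t))\,dt.$$
We have $\int K=0$, $\int|uK(u)|du\le C\delta$, and $K(0)\le C/(\sigma^2\delta)$. For lines numbered $i\ne i'$, subtract from $A$ its value at their crossing point. This leaves the integral unchanged and bounds it by $C\sup|A'|/(\delta|i-i'|^2)$. Therefore
$$\|v_b\|^2\le C\sup|A'|+C\sigma^{-2}\int A,$$
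which is negligible. □

## 6. From blocks to bases

In this section, we combine blocks lying in slabs with different directions.

For $\theta\in\mathbb R^{d-1}$, a bounded interval $I$, and a nonzero $p\in\mathcal C_c(\mathbb R^{d-1})$, call the closed subspace
$$\{p(t)a(y-\theta\cdot t):a\in\mathcal L^2(I)\}$$
a *plate* with slope $\theta$, profile $p$, and slab $\{y-\theta\cdot t\in I\}$. A *layer* is a finite sum of plates with the same slope and disjoint intervals.

**Lemma 6.1.** *Let $E$ be a subspace of the span of finitely many spherical Gaussians of width 1, let $f\perp E$, and let $\varepsilon>0$. There are $h_1,\dots,h_D$ with $\|f-\sum_ih_i\|<\varepsilon$ and with the following property. For each $i$ and $\eta>0$, infinitely many slopes admit a layer $L$ with $\operatorname{dist}(h_i,L)<\eta$ and $\cos(L,E)<\eta$.*

**Proof.** Write $h^{\theta,\beta}(t):=h(t,\theta\cdot t+\beta)$. Let the Gaussians $g_j$ have distinct centers $(c_j',c_j'')$. Up to a common positive function and constant factors, $g_j^{\theta,\beta}(t)$ equals $e^{2(c_j'+c_j''\theta)\cdot t}$. The vectors $c_j'+c_j''\theta$ are distinct for all but finitely many $\theta$. Choose an open ball $\Theta$ avoiding the exceptions.

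For $\theta\in\Theta$, the functions $g_j^{\theta,\beta}$ and $t_kg_j^{\theta,\beta}$ are linearly independent on every open set. Inverting their Gram matrix with respect to a smooth cutoff gives a biorthogonal family which is smooth in $(\theta,\beta,t)$ and has fixed compact support in $t$.

Let $N_\theta\subset E^\perp$ consist of the $h\in\mathcal L^2$ with $h^{\theta,\beta}\perp E^{\theta,\beta}$ for almost all $\beta$. We claim that the spaces $N_\theta$, $\theta\in\Theta$, span a dense subspace of $E^\perp$. If $h$ is orthogonal to all of them, then for almost all $(\theta,\beta)$,
$$h^{\theta,\beta}=\sum_jb_j(\theta,\beta)g_j^{\theta,\beta},\qquad\sum_jb_j(\theta,\beta)g_j\in E.$$
Testing against the biorthogonal family shows that the $b_j$ are locally integrable. The vector field $\partial_{\theta_k}-t_k\partial_\beta$ annihilates $h^{\theta,\beta}(t)$ and $g_j^{\theta,\beta}(t)$ in the sense of distributions. Thus
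$$\sum_j(\partial_{\theta_k}b_j-t_k\partial_\beta b_j)g_j^{\theta,\beta}(t)=0.$$
Testing again shows that all first derivatives of the $b_j$ vanish. So the $b_j$ are constant on $\Theta\times\mathbb R$ and $h\in E$, which proves the claim.

It remains to approximate a given $h\in N_\theta$ by layers. The projection $Q_\beta$ onto $(E^{\theta,\beta})^\perp$ is norm-continuous in $\beta$. Choose $\tilde h\in\mathcal C_c(\mathbb R^d)$ close to $h$. Then $\beta\mapsto Q_\beta\tilde h^{\theta,\beta}$ is continuous, is compactly supported, and approximates $\beta\mapsto h^{\theta,\beta}$ in $\mathcal L^2$.

Divide an interval containing its support into short intervals $I_l\ni\beta_l$, and use the nonzero functions $Q_{\beta_l}\tilde h^{\theta,\beta_l}$ as profiles. The resulting space nearly contains $h$. The projection of $e\in E$ onto it has squared norm at most
$$\sum_l\int_{I_l}\|e^{\theta,\beta}-e^{\theta,\beta_l}\|^2d\beta,$$
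which tends to zero with the mesh. Both approximations survive replacing the normalized profiles by nearby elements of $\mathcal C_c$. They also survive small changes of $\theta$, since shears act strongly continuously on $\mathcal L^2$. □

The next lemma replaces a layer by a block of Gaussians.

**Lemma 6.2.** *Assume $S(d)$. There is $C$ with the following property. Let $L$ be a layer, $h\in L$, $W$ a finite-dimensional subspace, and $\varepsilon>0$. Let finitely many layers $L'$ be given, with slopes different from that of $L$. Then some $C$-block $V$ satisfies:*

(i) *for all $v\in V$, the projections of $v-P_Lv$ onto $W$ and onto each $L'$ have norms at most $\varepsilon\|v\|$;*

(ii) *some $v\in V$ has $\|v\|\le C\|h\|$ and $\|P_W(v-h)\|\le\varepsilon$.*

**Proof.** First consider one plate, with unit profile $p$. By a shear, assume that its slope is zero. Divide its interval $I$ into $N$ equal intervals $I_k$, and put $u_k:=|I_k|^{-1/2}p\otimes1_{I_k}$. Take increasing finite-dimensional spaces $E_N$ with union dense in $p^\perp$. Apply $S(d)$ to each $I_k$, with the space $E_N$ and error $N^{-2}$.

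By (S1), the concatenations $V^N$ are $2C$-blocks for large $N$, and their unit vectors concentrate uniformly in the slab. Moreover, $P_{V^N}w\to0$ for every $w$ orthogonal to the plate. For $w$ supported outside the slab, this follows from (S1). For $w=e\otimes a$ with $e\in\bigcup E_N$ and $a\in\mathcal L^2(I)$, it follows from (S1) and (S2) after replacing $a$ by its averages over the $I_k$. Functions of these two kinds span a dense subspace of the orthogonal complement.

For $h$ in the plate, take $v_k$ from (S3) and put $v^N:=\sum_k\langle h,u_k\rangle v_k$. Then $\|v^N\|\le2C\|h\|$. By (S1) and (S3), the projection of $v^N-h$ onto $\operatorname{span}\{u_k\}$ tends to zero. Together with the preceding paragraph, this shows that $v^N\to h$ weakly.

In the general case, subdivide the intervals so that $L$ is a sum of $K$ plates with intervals of length at most $\tau$ and slabs $X_k$. The profiles of $L'$ are bounded and compactly supported, and its slope is different. Fubini's theorem therefore gives
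$$\|1_{X_k}h'\|^2\le C'\tau\|h'\|^2\qquad(h'\in L'),$$
with $C'$ independent of $\tau$.

Put $Q:=\mathrm{Id}-P_L$; it commutes with multiplication by $1_{X_k}$. Using the case of one plate, choose blocks $V_1,\dots,V_K$ successively. Require that $V_k$ be concentrated in $X_k$ up to relative error $\eta$, and that it have cosine at most $\eta$ with
$$QW+\sum_{l<k}\sum_{L'}QP_{L'}QV_l .$$
This is possible because the displayed space is finite-dimensional and orthogonal to $L$. For $v_k\in V_k$ and $k\neq l$, we get
$$\|P_{L'}Qv_k\|\le(\sqrt{C'\tau}+\eta)\|v_k\|,\qquad|\langle P_{L'}Qv_k,P_{L'}Qv_l\rangle|\le\eta\|v_k\|\|v_l\|.$$
Hence
$$\Big\|P_{L'}Q\sum_kv_k\Big\|^2\le\big((\sqrt{C'\tau}+\eta)^2+K\eta\big)\sum_k\|v_k\|^2.$$
Choose first $\tau$ and then $\eta$ small. The concatenation is a $4C$-block satisfying (i). For (ii), also require each $V_k$ to contain a sufficiently good weak approximation of $1_{X_k}h$ as above, and add these nearly orthogonal vectors. □

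Layers with different slopes may be nearly dependent, so their blocks cannot simply be concatenated. We separate them by oscillating factors whose Gram matrix is that of a conditional basic sequence. The use of such sequences to amplify a small component follows Freeman et al. (2021), as does the final induction on blocks.

**Theorem 6.1.** *For $d\ge2$, property $S(d)$ implies $B(d)$.*

**Proof.** Spherical Gaussians of width 1 have dense span in $\mathcal L^2(\mathbb R^d)$ (Kůrková & Kainen, 2014, Theorem 4.1(i)). After perturbing $E$ and $f$ slightly, we can thus apply Lemma 6.1. Put $h:=\sum_{i\le D}h_i$.

The matrix
$$\Gamma_{nn'}:=\frac1{1+|n-n'|}=\int_0^1s^{|n-n'|}ds,\qquad1\le n,n'\le N,$$
is positive semidefinite. The number $\Lambda:=N+\sum_{n,n'}\Gamma_{nn'}$ satisfies $\Lambda/N\to\infty$. Fix $N$ such that
$$(DN/\Lambda)^{1/2}\sum_i\|h_i\|\le\varepsilon. \tag{10}$$
Order the pairs $m=(n,i)$ lexicographically. Choose vectors $\omega_m\in\mathbb R^{ND}$ with
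$$\omega_m\cdot\omega_{m'}=\Gamma_{nn'}+D\,1_{\{m=m'\}}.$$
Number the coordinates from zero, with the zeroth unit vector $u$ pointing along $\sum_m\omega_m$. Direct computation gives
$$\sum_n\omega_{(n,i)}=\sqrt\Lambda\,u+\rho_i,\qquad|\rho_i|^2=(D-1)N. \tag{11}$$

Let $\eta>0$ be small. Constants in $O(\eta)$ may depend on $D$, $N$, and the $h_i$. By Lemma 6.1, choose layers $L_m$ with pairwise distinct slopes such that $\operatorname{dist}(h_i,L_{(n,i)})<\eta$ and $\cos(L_m,E)<\eta$.

For a large $\lambda$, put
$$\psi[\omega](t):=\omega^{(0)}+\sqrt2\sum_{r\ge1}\omega^{(r)}\cos(r\lambda t_1^2),\qquad\psi_m:=\psi[\omega_m].$$
Then $\psi[\omega]\psi[\omega']-\omega\cdot\omega'$ is a finite combination of the functions $\cos(r\lambda t_1^2)$, $r\ge1$, with coefficients independent of $\lambda$. For every $F\in\mathcal L^1(\mathbb R^{d-1})$,
$$\sup_\xi\Big|\int F(t)\cos(\lambda t_1^2)e^{i\xi\cdot t}dt\Big|\to0\qquad(\lambda\to\infty).$$
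For indicators of boxes, this follows by completing the square, since Fresnel integrals are bounded. The general case follows by density.

Apply this with $F$ a product of two profiles, and use Plancherel's theorem in $y$. It follows that $\langle\cos(\lambda t_1^2)s,s'\rangle\to0$ uniformly on the unit balls of any two layers. The same holds for a fixed $s'\in\mathcal L^2$, because elements of layers are dense. Thus for large $\lambda$, all $s_m\in L_m$, and all $e\in E$,
$$\begin{aligned}\langle\psi_ms_m,\psi_{m'}s_{m'}\rangle&=(\omega_m\cdot\omega_{m'})\langle s_m,s_{m'}\rangle+O(\eta)\|s_m\|\|s_{m'}\|,\\ \langle\psi_ms_m,e\rangle&=O(\eta)\|s_m\|\|e\|.\end{aligned} \tag{12}$$

Each $\psi_mL_m$ is a layer, and it contains an element $k_m$ within $O(\eta)$ of $\Lambda^{-1/2}\psi_mh_i$. Since $\psi[u]=1$ and $\|\psi[\omega]h_i\|\to|\omega|\|h_i\|$, (10) and (11) give, for small $\eta$ and large $\lambda$,
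$$\Big\|\sum_mk_m-h\Big\|\le2\varepsilon,\qquad\sum_m\|k_m\|^2\le3\varepsilon^2. \tag{13}$$

Apply Lemma 6.2 successively to the layers $\psi_mL_m$ and the vectors $k_m$, with error $\eta$. Use the other layers $\psi_{m'}L_{m'}$ as $L'$, and let $W$ contain $E$, all $k_{m'}$, and all earlier blocks. Let $V$ be the concatenation of the resulting blocks $V_m$.

Decompose $v_m\in V_m$ orthogonally as $v_m=\psi_ms_m+j_m$, with $s_m\in L_m$ and $j_m\perp\psi_mL_m$. Put $S_n:=\sum_is_{(n,i)}$ and
$$\mathcal Q:=\sum_{n,n'}\Gamma_{nn'}\langle S_n,S_{n'}\rangle+D\sum_m\|s_m\|^2+\sum_m\|j_m\|^2.$$
For $m'<m$, we have
$$\langle v_m,v_{m'}\rangle=\langle\psi_ms_m,\psi_{m'}s_{m'}\rangle+\langle\psi_ms_m,j_{m'}\rangle+\langle j_m,v_{m'}\rangle.$$
Lemma 6.2(i) controls the last two terms. So by (12),
$$\Big\|\sum_mv_m\Big\|^2=\mathcal Q+O(\eta)\sum_m\|v_m\|^2.$$
Since $\Gamma$ is positive semidefinite, (12) also gives $\sum_m\|v_m\|^2\le3\mathcal Q$. For small $\eta$, therefore, $\|\sum_mv_m\|^2$ and $\mathcal Q$ agree within a factor of 2.

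Cut the sum after a pair $(n_0,i_0)$, and mark the two parts by primes. Then
$$\mathcal Q=\mathcal Q'+\mathcal Q''+2\sum_{n\le n_0\le n'}\frac{\langle S_n',S_{n'}''\rangle}{1+n'-n}.$$
We have $\sum_n(\|S_n'\|^2+\|S_n''\|^2)\le D\sum_m\|s_m\|^2\le\mathcal Q$. By (3), $\mathcal Q'\le(1+\pi)\mathcal Q$. So $V$ is a block with a constant depending only on $d$.

Lemma 6.2(i) and (12) give $\cos(V,E)=O(\eta)$. Finally, take $v_m$ from Lemma 6.2(ii). Each $v_m-k_m$ has inner product $O(\eta)$ with the earlier differences, because these lie in $W$. By (13),
$$\Big\|\sum_m(v_m-k_m)\Big\|^2\le3(C+1)^2\varepsilon^2+O(\eta).$$
Hence $\operatorname{dist}(f,V)$ is at most a fixed multiple of $\varepsilon$ when $\eta$ is small. □

**Lemma 6.3.** *Property $B(d)$ implies $S(d+1)$.*

**Proof.** Assume $I=[0,1]$, and apply $B(d)$ to $p,E,\varepsilon$ to obtain a $C$-block $V'$. Fix $a\in\mathcal C_c((0,1))$ with $\int a=1$. Concatenate the blocks $V'\otimes\gamma_w(\cdot-4wk)$ over those $k$ with $4wk\in\operatorname{supp}a$.

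By (1), the result is a $2C$-block. It satisfies (S1) for small $w$, and it satisfies (S2) because $\cos(V',E)\le\varepsilon$. By (2), a bounded multiple of $(P_{V'}p)\otimes a_w$ satisfies (S3) when $\varepsilon$ and $w$ are small. □

**Proof of Theorem 5.1.** The case $d=1$ is covered by Theorem 4.1. By Theorems 5.2 and 6.1 and Lemma 6.3, $B(d)$ holds for all $d\ge2$.

Let $(f_k)$ be dense in $\mathcal L^2(\mathbb R^d)$, and let $E_0:=\{0\}$. Apply $B(d)$ to $E_{k-1}$ and the normalized component of $f_k$ orthogonal to it. (If this component is zero, use any unit vector orthogonal to $E_{k-1}$.) We obtain a $C$-block $V_k$ such that, with $E_k:=E_{k-1}+V_k$,
$$\cos(V_k,E_{k-1})\le2^{-k},\qquad\operatorname{dist}(f_k,E_k)\le2^{-k}.$$
For $e\in E_{k-1}$ and $v\in V_k$, we have $\|e+v\|^2\ge(1-4^{-k})\|e\|^2$. Since $\prod_k(1-4^{-k})>0$, the concatenation of all the blocks is basic. Its span is dense, so it is a basis. □

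## 7. Conclusion

We have examined when Gaussian dictionaries contain bases. For $d\ge2$, one infinite layer of Gaussian units represents every square-integrable function by a unique convergent series. The output weights are bounded linear functionals of the target. Each truncation is, up to a fixed factor, as accurate as the best network with the same units. For $d=1$, no such layer exists. For continuous functions on compact sets with nonempty interior, spherical units suffice, provided their widths may vary.

The bases of $\mathcal L^2$ are necessarily conditional, and our blocks are very large, so Theorem 5.1 does not give an efficient approximation method. Two cases remain open: spherical Gaussians in $\mathcal L^2(\mathbb R^d)$ for $d\ge3$, and Gaussians with axes parallel to the coordinate axes for $d\ge2$. In the first case, the proof of Theorem 4.1 shows that a basis could satisfy the estimate of Theorem 4.2 only with $r\ge2d/(d-2)$.

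## References

Albiac, F., & Kalton, N. J. (2016). *Topics in Banach space theory* (2nd ed.). Springer.

Córdoba, A. (1977). The Kakeya maximal function and the spherical summation multipliers. *American Journal of Mathematics*, *99*, 1–22.

Filippov, V. I., & Oswald, P. (1995). Representation in $L_p$ by series of translates and dilates of one function. *Journal of Approximation Theory*, *82*, 15–29.

Floater, M. S., & Iske, A. (1996). Multistep scattered data interpolation using compactly supported radial basis functions. *Journal of Computational and Applied Mathematics*, *73*, 65–78.

Freeman, D., Liehr, L., & Taylor, M. A. (2026). Structured coordinate systems in $L^p(\mathbb R)$. arXiv:2610.18709.

Freeman, D., Powell, A. M., & Taylor, M. A. (2021). A Schauder basis for $L_2$ consisting of non-negative functions. *Mathematische Annalen*, *381*, 181–208.

Gurarii, V. I., & Gurarii, N. I. (1971). Bases in uniformly convex and uniformly flattened Banach spaces. *Mathematics of the USSR-Izvestiya*, *5*, 220–225.

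Hardy, G. H., Littlewood, J. E., & Pólya, G. (1952). *Inequalities* (2nd ed.). Cambridge University Press.

James, R. C. (1972). Super-reflexive spaces with bases. *Pacific Journal of Mathematics*, *41*, 409–419.

Johnson, W. B., & Schechtman, G. (2015). A Schauder basis for $L_1(0,\infty)$ consisting of non-negative functions. *Illinois Journal of Mathematics*, *59*, 337–344.

Keich, U. (1999). On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$. *Bulletin of the London Mathematical Society*, *31*, 213–221.

Kůrková, V., & Kainen, P. C. (2014). Comparing fixed and variable-width Gaussian networks. *Neural Networks*, *57*, 23–28.

Kyriazis, G., & Petrushev, P. (2002). New bases for Triebel–Lizorkin and Besov spaces. *Transactions of the American Mathematical Society*, *354*, 749–776.

Mhaskar, H. N. (1995). Versatile Gaussian networks. In *Proceedings of IEEE workshop of nonlinear image processing* (pp. 70–73).

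Odell, E., Sari, B., Schlumprecht, Th., & Zheng, B. (2011). Systems formed by translates of one element in $L_p(\mathbb R)$. *Transactions of the American Mathematical Society*, *363*, 6505–6529.

Park, J., & Sandberg, I. (1991). Universal approximation using radial-basis-function networks. *Neural Computation*, *3*, 246–257.

Petrushev, P. (2000). Bases consisting of rational functions of uniformly bounded degrees or more general functions. *Journal of Functional Analysis*, *174*, 18–75.

Platt, J. (1991). A resource-allocating network for function interpolation. *Neural Computation*, *3*, 213–225.

Powell, A. M., & Spaeth, A. H. (2016). Nonnegativity constraints for structured complete systems. *Transactions of the American Mathematical Society*, *368*.

Schmitt, M. (2002). Descartes' rule of signs for radial basis function neural networks. *Neural Computation*, *14*, 2997–3011.
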